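# Non-radial hidden modes of a 2D linear system for two viscous fluids controlled on their interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system describing two viscous incompressible fluids in a bounded planar container, separated by a closed interface on which a control force acts. A hidden mode is a decaying flow that vanishes on the interface and has continuous stress across it, so that no interface force can act on it. Certain rotating flows in concentric discs, attached to the zeros of the Bessel function $J_1$, are hidden modes. We show that this symmetry is not necessary. For all densities and viscosities, and every sufficiently large zero of $J_1$, we construct a non-circular analytic interface in a non-circular analytic container that carry a hidden mode. The system is then not approximately controllable in any time. The two curves are close to each other and invariant under a rotation of high order. Not being a circle, the interface is a steady state only under a static force. When the fluids coincide, we obtain a Dirichlet eigenfunction of the Stokes operator, in a simply connected domain other than a disc, that vanishes on a closed curve.

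## 1 Introduction

A drop or a bubble is most naturally actuated on its surface, for instance by surfactants or electric fields. Such an actuator only does work on flows that move the surface. If the two fluids have a free mode that leaves every point of the interface at rest, then no force applied there can excite or damp it. Modes of this kind occur when the interface and the container are suitable concentric circles. In this paper we ask whether they can occur without this symmetry.

Let $\Omega\subset\mathbb R^2$ be a bounded simply connected domain and $\Gamma\subset\Omega$ a Jordan curve with outward normal $n$. Denote by $\Omega^-$ the inside of $\Gamma$, and set $\Omega^+=\Omega\setminus\overline{\Omega^-}$. The fluids have constant densities $\rho^\pm>0$, viscosities $\nu^\pm>0$, and stress tensors $\sigma^\pm(u,p)=\nu^\pm(\nabla u+\nabla u^T)-p\,\mathrm I$. Brackets denote jumps across $\Gamma$. The velocities, pressures and interface displacement $Z$ satisfy

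$$
\begin{aligned}
\rho^\pm\partial_tu^\pm-\operatorname{div}\sigma^\pm(u^\pm,p^\pm)=0,\quad \operatorname{div}u^\pm&=0&&\text{in }\Omega^\pm,\\
u^+&=0&&\text{on }\partial\Omega,\\
u^+=u^-=\partial_tZ,\quad -[\sigma(u,p)]n&=\mu\Delta_\Gamma Z+g&&\text{on }\Gamma,
\end{aligned}\tag{1}
$$

where $\mu$ is the surface tension and $g$ is the control.

For the underlying free boundary problem we refer to [DS21, KPW13]. Its free steady interfaces are circles, and any other smooth curve can be held at rest by a static force that cancels the curvature term. We keep (1) as the model for such a curve. Our conclusions do not depend on the operator written in place of $\Delta_\Gamma$.

Court studied the control of (1) around a circle, first without inertia [Cou22] and then with inertia [Cou23]. In the second case he is led to the overdetermined problem

$$
\begin{aligned}
-\operatorname{div}\sigma^\pm(v^\pm,q^\pm)=\lambda\rho^\pm v^\pm,\quad\operatorname{div}v^\pm&=0&&\text{in }\Omega^\pm,\\
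v^+&=0&&\text{on }\partial\Omega,\\
v^\pm=0,\quad[\sigma(v,q)]n&=0&&\text{on }\Gamma.
\end{aligned}\tag{2}
$$

He analyses its radial solutions, which brings in the zeros of $J_1$. We call a solution of (2) with $v\neq0$ a *hidden mode*.

Overdetermined Stokes problems also appear in control theory in [LZ96, OP09]. For the heat equation, null controllability from a hypersurface holds when both a single and a double layer are available [GL20], whereas $g$ is only a single layer.

With constant pressure, (2) would require a solution of Schiffer's problem in $\Omega^-$ and of its annular version in $\Omega^+$, sharing the curve $\Gamma$. Non-radial solutions of the annular problem were found in [EFRS25], and solutions on the cylinder and the sphere in [FMW25]. Counterexamples to Schiffer's conjecture were announced in [CD26, CS26]. We cite these two preprints from memory and use no result from them. We know of no earlier non-radial solution of (2).

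We prove that, for every pair of fluids, (2) has non-trivial solutions with both $\Gamma$ and $\partial\Omega$ non-circular. The curves are invariant under a rotation of large order $N$ and lie at a distance of order $1/N$ from each other. The pressure is not constant.

There are two difficulties.

- **No bifurcation parameter is available once the fluids are fixed.** We solve a relaxed problem uniformly for large $N$, and then meet an arithmetic condition along the branch of solutions. To our recollection this strategy is that of [CD26].
- **The problem is ill-posed in Sobolev spaces.** The interface carries one condition too many. It must be met by adjusting the pressure, whose values at the wall reach $\Gamma$ through an exponentially smoothing operator. We therefore impose the interface conditions on the complexification of $\Gamma$, all the way to the wall. We avoid any loss of analyticity by a functional calculus in conformal coordinates. The complex representations that we use go back to Vekua and Garabedian [Vek67, Gar64].

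Section 2 reduces (2) to a scalar problem. Section 3 solves the relaxed problem, and Section 4 computes its branch to third order. The main theorem is stated and proved in Section 5.

## 2 On the hidden modes

We identify $\mathbb R^2$ with $\mathbb C$ and write $\nabla^\perp=(-\partial_2,\partial_1)$.

**Proposition 2.1.** *Assume that $\Gamma$ and $\partial\Omega$ are smooth. Let $F$ be holomorphic near $\overline\Omega$, and let $\phi^\pm\in C^\infty(\overline{\Omega^\pm})$ be real functions, not both zero, such that*

$$
\Delta\phi^\pm+\frac{\lambda\rho^\pm}{\nu^\pm}\phi^\pm=\operatorname{Re}F\ \text{ in }\Omega^\pm,\qquad
\phi^\pm=|\nabla\phi^\pm|=0\ \text{ on }\Gamma,\qquad
\nabla\phi^+=0\ \text{ on }\partial\Omega.\tag{3}
$$

*Then $v^\pm=\nabla^\perp\phi^\pm/\nu^\pm$, $q^\pm=\operatorname{Im}F$ is a hidden mode.*

*Proof.* The Cauchy–Riemann equations give $\nu^\pm\Delta v^\pm+\lambda\rho^\pm v^\pm=\nabla^\perp\operatorname{Re}F=\nabla q^\pm$. Since $\nabla\phi^\pm$ vanishes along $\Gamma$, the Hessian of $\phi^\pm$ there equals $(\Delta\phi^\pm)\,n\otimes n=(\operatorname{Re}F)\,n\otimes n$. So $\nu\nabla v$ and $q$ are both continuous across $\Gamma$. ∎

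Fix $r_s>0$ and a positive zero $j$ of $J_1$, and set

$$
\lambda=\frac{\nu^-j^2}{\rho^-r_s^2},\qquad\gamma=\sqrt{\frac{\rho^+\nu^-}{\rho^-\nu^+}}.
$$

Radial solutions of (3) are obtained with $F$ constant, $\Gamma=\{r=r_s\}$ and $\phi^-=1-J_0(jr/r_s)/J_0(j)$. The wall is placed at a critical radius of $\phi^+$. These solutions exist for every $r_s$. In particular the set of radii excluded in [Cou23, Theorem 4.2] contains every radius, and we do not use that theorem.

We look for solutions that are even in $\theta$ and invariant under the rotation of angle $2\pi/N$. Set

$$
\epsilon=\frac1N,\qquad re^{i\theta}=r_se^{\epsilon z},\qquad z=y+ix,\qquad \beta_-=\beta=\frac jN,\qquad\beta_+=\gamma\beta.
$$

The unknowns are then even and $2\pi$-periodic in $x$. After multiplying $F$ by a constant, the equations in (3) become

$$
\Delta\phi^\pm=e^{2\epsilon y}\left(H-\beta_\pm^2\phi^\pm\right),\qquad H=\operatorname{Re}F,\tag{4}
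$$

where now $\Delta=\partial_y^2+\partial_x^2$. This makes sense for $\epsilon=0$. In that case there is the flat solution

$$
H=1,\qquad\phi_0^\pm=\frac{1-\cos\beta_\pm y}{\beta_\pm^2},
$$

with interface $\{y=0\}$ and wall $\{y=\pi/\beta_+\}$.

## 3 On a relaxed problem

Fix $\beta_*\in(1,2)$ and set $L=\pi/(\gamma\beta_*)$. In this section $\beta$ and $\epsilon\in\{0\}\cup\{1/N:N\ge1\}$ are independent parameters, with $(\beta,\epsilon)$ close to $(\beta_*,0)$. All constants are uniform in them.

### 3.1 The modes of the inner fluid

The function $w=H-\beta^2\phi^-$ must satisfy $\Delta w+\beta^2e^{2\epsilon y}w=0$. A function $\operatorname{Re}(e^{kz}m(y))$ does so if

$$
m''+2km'+\beta^2e^{2\epsilon y}m=0.\tag{5}
$$

For $\epsilon=1/N$, it is smooth at the origin of the physical plane when $m$ is a multiple of $e^{-ky}J_{kN}(N\beta e^{\epsilon y})$.

Let $m_0$ and $m_1$ be the entire solutions of (5), for $k=0$ and $k=1$, with

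$$
m_0(0)=1,\quad m_0'(0)=0,\qquad m_1(0)=s,\quad m_1'(0)=b.
$$

Since $J_i'(X)=(i/X)J_i(X)-J_{i+1}(X)$, these two modes are smooth at the origin if

$$
J_1(N\beta)=0,\qquad b\,J_N(N\beta)=-s\beta\,J_{N+1}(N\beta).\tag{6}
$$

The relaxation consists in ignoring (6) until Section 5. For $k\ge2$ we keep the smooth solution and extend it to complex $k$. Fix numbers $\beta_*<\beta_1<\xi_1<\xi_0<2$, and assume $\beta e^\epsilon\le\beta_1$.

**Lemma 3.1.** *There is a function $m(\xi,y)$, holomorphic for $\operatorname{Re}\xi>\xi_1$ and $\operatorname{Re}y<1$, that depends continuously on $(\beta,\epsilon)$ for locally uniform convergence, and has the following properties.*

1. *For integers $k\ge2$, the function $m(k,\cdot)$ solves (5) and $|m(k,y)|\le e^{\beta_1|y|}$. It equals $e^{-ky}J_{kN}(N\beta e^{\epsilon y})/J_{kN}(N\beta)$ if $\epsilon=1/N$. It equals $e^{-Q_ky}$, with $Q_k=k-\sqrt{k^2-\beta^2}$, if $\epsilon=0$.*
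2. *For $|y|<1$, the functions $m-1$ and $\partial_ym$ are $O(1/|\xi|)$, and*
$$\xi(m-1)=-\frac12\int_0^y\beta^2e^{2\epsilon t}\,dt+O(1/|\xi|).$$

*Proof.* Put $B=\beta e^{\epsilon y}$, so that $|B|\le\beta_1$. Consider the equation

$$
Q(\xi,y)=\frac{B^2}{2(\xi+\epsilon)-Q(\xi+\epsilon,y)}.
$$

On holomorphic functions with $\sup|Q|\le\beta_1$, the right-hand side is a contraction of ratio $\beta_1^2/(2\xi_1-\beta_1)^2<1$. The fixed point satisfies $Q=B^2/(2\xi)+O(|\xi|^{-2})$. It is continuous in $(\beta,\epsilon)$ by Montel's theorem and uniqueness. Define

$$m(\xi,y)=\exp\Big(-\int_0^yQ(\xi,t)\,dt\Big).$$

This gives all the estimates, and the formula for $\epsilon=0$.

Let $\epsilon=1/N$ and let $y<1$ be real. For integers $i\ge2N$ we have $NB<i$, so $J_i(NB)>0$. By the Bessel recurrence, the numbers $BJ_{i+1}(NB)/J_i(NB)$ satisfy the same recursion as $Q(i\epsilon,y)$, and they tend to $0$ as $i\to\infty$. They are bounded by $\beta_1$ by downward induction, so they equal $Q(i\epsilon,y)$ by contraction. Taking $i=kN$ identifies the logarithmic derivative of $m(k,\cdot)$ with that of the stated function. ∎

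### 3.2 A functional calculus in conformal coordinates

Let $\mathcal B$ be the space of series $\sum_{k\in\mathbb Z}c_ke^{k\tau}$, and $\mathcal W$ the space of series $\sum_{k\in\mathbb Z} c_ke^{ikx}$, with real coefficients and norms

$$
\|c\|_{\mathcal B}=\sum_k(1+|k|)\max\big(e^{5kL/4},e^{-kL/2}\big)|c_k|,\qquad
\|c\|_{\mathcal W}=\sum_k(1+|k|)e^{|k|L/4}|c_k|.
$$

Both are Banach algebras. The elements of $\mathcal B$ are holomorphic in the strip $\Sigma=\{-L/2<\operatorname{Re}\tau<5L/4\}$. We write $\mathcal B_i$ for the subspace where $c_k=0$ for $k<i$. On $\mathcal W$, complex conjugation coincides with the linear map induced by $x\mapsto-x$.

We call a map between such spaces *regular* if it extends to a bounded holomorphic map on a ball centred at the origin of the complexified spaces, and depends continuously on $(\beta,\epsilon)$ in the uniform norm. After shrinking the balls, regularity is preserved by products, compositions, substitution into holomorphic functions, normally convergent series and integrals, and the implicit function theorem.

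Our unknowns are small elements

$$h\in\mathcal B_0,\qquad\tilde G\in\mathcal B_2,\qquad\tilde U\in\mathcal B_1,\qquad s,b\in\mathbb R.$$

The map $f(\tau)=\tau+h(\tau)$ is conformal from $\{\operatorname{Re}\tau<5L/4\}$ onto a domain $\mathcal O\supset\{\operatorname{Re}z\le9L/8\}$. The wall will be the curve $f(L+i\mathbb R)$.

On $\mathcal O$ put $G=\tilde G\circ f^{-1}$ and $U=\tilde U\circ f^{-1}$. Let $V$ be the primitive of $U$ that vanishes at $\operatorname{Re}z=-\infty$. For $\operatorname{Re}z<L$, write $G=\sum_{k\ge2}G_ke^{kz}$ and define

$$
\begin{aligned}
F_1(z)&=se^z+G(z)+V(z),\\
A(z,y)&=e^z\big(m_1(y)-s\big)+\sum_{k\ge2}G_ke^{kz}\big(m(k,y)-1\big)-V(z).
\end{aligned}
$$

In $A$, the variables $z$ and $y$ are independent and complex. Note that $A(z,0)=-V(z)$. The series need not converge on all of $\mathcal O$, but its sum can be continued there without loss.

**Lemma 3.2.** *The function $A$ extends holomorphically to $\mathcal O\times\{|y|<1\}$. Let $\mathcal A$ be one of $A$, $\partial_zA$, $\partial_yA$, $F_1$. Then $\mathcal A(f,\eta)$ and $\mathcal A(2\eta-f,\eta)$ are regular functions of $(h,\tilde G,\tilde U,s,b)$ and $\eta\in\mathcal B$, with values in $\mathcal B$.*

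*Proof.* Integrating over one period of the line $\operatorname{Re}\tau=5L/4$, we have

$$
G_k=\frac1{2\pi i}\int\tilde G(\tau)e^{-kf(\tau)}f'(\tau)\,d\tau.
$$

So $G_k$ is regular and $O(e^{-kL})$, and the same holds for the coefficients of $U$ and $V$. Moreover

$$\|e^{k(2\eta-f)}\|_{\mathcal B}\le(1+k)\,e^{kL/2+k\|2\eta-h\|_{\mathcal B}}.$$

Hence the series for $\mathcal A(2\eta-f,\eta)$ converges normally.

We turn to $\mathcal A(f,\eta)$. The terms involving $e^f$, $\tilde G$, $\tilde U$ and $V\circ f=\partial_\tau^{-1}(\tilde Uf')$ are regular. By Lemma 3.1, it remains to treat sums $\sum_k G_ke^{kz}a(k,y)$, where $a$ is holomorphic and $O(1/|\xi|)$.

Let $\mathcal B'$ be the algebra defined like $\mathcal B$ without the factor $1+|k|$. The operator $\partial_z$ pulls back to $D=(1+h')^{-1}\partial_\tau$, which is an isomorphism from $\mathcal B_2$ onto $\mathcal B_2'$. For $\operatorname{Re}\xi=\xi_0$ and $k\ge2$,

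$$\frac1{|\xi-k|}\le\frac C{|\xi|},\qquad\frac k{|\xi-k|}\le C.$$

We have $\xi-D=(\xi-\partial_\tau)+h'(1+h')^{-1}\partial_\tau$, and $h'$ is small in $\mathcal B'$. A Neumann series therefore gives an inverse $R(\xi)$, holomorphic in $h$, of norm at most $C/|\xi|$ on $\mathcal B_2'$. Since $DR(\xi)\tilde G=R(\xi)D\tilde G$, we also get

$$\|R(\xi)\tilde G\|_{\mathcal B}\le\frac C{|\xi|}\|\tilde G\|_{\mathcal B}.$$

Consequently the integral

$$
\frac1{2\pi i}\int_{\xi_0+i\infty}^{\xi_0-i\infty}a(\xi,y)\,R(\xi)\tilde G\,d\xi
$$

converges normally in $\mathcal B$, also when $y$ is replaced by $\eta$. For $\operatorname{Re}z<L$ we have $(R(\xi)\tilde G)\circ f^{-1}=\sum_kG_ke^{kz}/(\xi-k)$. By the residue theorem the integral equals $\sum_kG_ke^{kz}a(k,y)$ at these points $z=f(\tau)$. It is thus the required continuation, and it is regular. ∎

### 3.3 The interface

Define

$$
\Phi(z,\zeta)=m_0(y)+\tfrac12A(z,y)+\tfrac12A(\zeta,y),\qquad y=\frac{z+\zeta}2.
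$$

At real points, that is for $\zeta=\bar z$, we have $\Phi=w-\operatorname{Re}F_1$, where

$$
w=m_0(y)+\operatorname{Re}\Big(e^zm_1(y)+\sum_{k\ge2}G_ke^{kz}m(k,y)\Big).\tag{7}
$$

We want $\nabla\Phi$ to vanish along a curve.

First consider the equation $\Phi_\zeta(f,2\eta-f)=0$ in $\mathcal B$. Its left-hand side is regular by Lemma 3.2. It vanishes at the origin, and its derivative in $\eta$ there is $\frac12m_0''(0)=-\beta^2/2$. So it determines $\eta$ as a regular function of the unknowns. On $f(\Sigma)$ set

$$
S(z)=2\eta(f^{-1}(z))-z,\qquad\mathcal E(z)=\Phi_z(z,S(z)).
$$

Since $\Phi_\zeta(z,S(z))=0$, we can replace $\Phi_z$ by $\Phi_z-\Phi_\zeta$ in $\mathcal E$, and obtain

$$
\mathcal E\circ f=\tfrac12\big(\partial_zA(f,\eta)-\partial_zA(2\eta-f,\eta)\big).
$$

The differential of this expression at the origin is $-\frac12(\tilde U(\tau)-\tilde U(-\tau))$, whose projection on $\mathcal B_1$ is $-\frac12\tilde U$. Hence the condition

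$$
\mathcal E\circ f\ \text{ contains no term }e^{k\tau}\text{ with }k\ge1\tag{8}
$$

determines $\tilde U$ as a regular function of $(h,\tilde G,s,b)$, with zero differential at the origin. We make this choice from now on.

**Lemma 3.3.** *There is an analytic curve $\Gamma=\{y=Y^-(x)\}$, close to $\{y=0\}$, on which $\nabla\Phi=0$ and $S(z)=\bar z$.*

*Proof.* Let $\Gamma$ be the zero set of the real function $\partial_y\Phi$ near $y=0$. It is an analytic graph because $m_0''(0)\neq0$. For $z\in\Gamma$,

$$\Phi_z(z,\bar z)=-\tfrac i2\partial_x\Phi,\qquad\Phi_\zeta(z,\bar z)=\tfrac i2\partial_x\Phi.$$

On the short segment from $\bar z$ to $S(z)$, both $\Phi_{z\zeta}(z,\cdot)$ and $\Phi_{\zeta\zeta}(z,\cdot)$ equal $-\beta^2/4+o(1)$ as the unknowns tend to zero. The increments of $\Phi_z$ and $\Phi_\zeta$ along this segment therefore agree up to a factor $1+o(1)$. The second increment is $-\frac i2\partial_x\Phi$. Thus $\mathcal E=-i(1+o(1))\partial_x\Phi$, and

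$$
\operatorname{Re}\mathcal E^2\le-\tfrac12(\partial_x\Phi)^2\quad\text{on }\Gamma.
$$

By (8), $\mathcal E\circ f$ extends holomorphically to the whole half-cylinder on the right of $f^{-1}(\Gamma)$, including its point at infinity, where it takes a real value. The harmonic function $\operatorname{Re}(\mathcal E\circ f)^2$ is then non-positive on the boundary and non-negative at an interior point. By the maximum principle it vanishes, so $\partial_x\Phi=0$ on $\Gamma$. Finally $\Phi_\zeta(z,\bar z)=0=\Phi_\zeta(z,S(z))$, and the estimate on $\Phi_{\zeta\zeta}$ gives $S(z)=\bar z$. ∎

It follows that $\Phi(z,S(z))$ is a constant $c$. This constant is regular, being the zeroth coefficient of $\Phi(f,2\eta-f)$. At the origin it equals $1$ and has zero differential. Set

$$
F=c+F_1,\qquad H=\operatorname{Re}F,\qquad\phi^-=\frac{c-\Phi}{\beta^2}=\frac{H-w}{\beta^2}.
$$

Then $\phi^-$ solves (4) and has zero Cauchy data on $\Gamma$.

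### 3.4 The outer fluid

Write $\langle z\rangle=(e^{\epsilon z}-1)/\epsilon$, with $\langle z\rangle=z$ if $\epsilon=0$, and let

$$E(X)=\sum_{i\ge0}\frac{(-X/4)^i}{i!\,(i+1)!}.$$

For $t_0\in\Gamma$ and $z\in f(\Sigma)$, and with $S=S(t)$, define

$$
K(z,\zeta)=\int_{t_0}^ze^{\epsilon(t+S)}\,E\big(\beta_+^2e^{\epsilon(t+S)}\langle z-t\rangle\langle\zeta-S\rangle\big)\,
\big\{F(t)\langle\zeta-S\rangle\,dt-F(S)\langle z-t\rangle\,dS\big\}.
$$

We set $\phi^+(z)=\frac14\operatorname{Re}K(z,\bar z)$.

**Lemma 3.4.** *The function $\phi^+$ is independent of $t_0$, periodic, and analytic on $f(\Sigma)$. It solves (4) and has zero Cauchy data on $\Gamma$. Moreover*

$$
\mathcal N(x)=(\partial_y\phi^+-i\partial_x\phi^+)\big(f(L+ix)\big)
$$

*is a regular function of $(h,\tilde G,s,b)$ with values in $\mathcal W$.*

*Proof.* For $t\in\Gamma$ we have $S=\bar t$ and $F(S)=\overline{F(t)}$. So, when $\zeta=\bar z$, the integrand is purely imaginary along $\Gamma$. This gives independence of $t_0$, and hence periodicity.

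Suppose first that $\epsilon=0$. By their power series, both

$$(\zeta-S)E\big(\beta_+^2(z-t)(\zeta-S)\big)\quad\text{and}\quad(z-t)E\big(\beta_+^2(z-t)(\zeta-S)\big)$$

are annihilated by $4\partial_z\partial_\zeta+\beta_+^2$. Taking the upper limit of integration into account, we get $4K_{z\zeta}=4F(z)-\beta_+^2K$, which gives (4). The case $\epsilon>0$ is the same computation in the variables $\langle z\rangle$ and $\langle\zeta\rangle$, because $\langle z\rangle-\langle t\rangle=e^{\epsilon t}\langle z-t\rangle$. At a point $z\in\Gamma$ we may take $t_0=z$, and then $K$, $K_z$ and $K_\zeta$ vanish at $(z,\bar z)$.

It remains to prove regularity. The curve $f^{-1}(\Gamma)$ is the graph $\tau=\ell(x)+ix$, where

$$\ell+\operatorname{Re}\big((h-\eta)(\ell+ix)\big)=0.$$

For $a\in\mathcal B$ and $\ell$ small in $\mathcal W$, the series for $a(\ell+ix)$ and $a'(\ell+ix)$ converge normally in $\mathcal W$. So $\ell$ is regular, by the implicit function theorem.

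We have $\mathcal N=\frac14(K_z+\overline{K_\zeta})$ at $z=f(L+ix)$, $\zeta=\bar z$. Use the path $t=f(y+ix)$, with $y$ going from $\ell(x)$ to $0$ and then from $0$ to $L$. Then $K_z$ and $K_\zeta$ are made of the boundary term $e^{\epsilon(z+S(z))}F(z)\langle\bar z-S(z)\rangle$ and of integrals against $F(t)\,dt$ or $F(S)\,dS$. The kernels of these integrals are entire functions of $z-t$, $\bar z-S$ and $t+S$, which are periodic in $x$.

The first piece of the path is handled by the normally convergent series above. For the second piece and the boundary term, we use

$$
\sup_{0\le y\le L}\|a(y+i\,\cdot)\|_{\mathcal W}\le\|a\|_{\mathcal B},\qquad
\int_0^L\|a'(y+i\,\cdot)\|_{\mathcal W}\,dy\le\|a\|_{\mathcal B}.
$$

Both inequalities are immediate for $a=e^{k\tau}$. By the first one and Lemma 3.2, the kernels, $F(t)$ and $F(S)$ are regular with values in $C([0,L];\mathcal W)$. By the second one, $dt/dy=f'$ and $dS/dy=2\eta'-f'$ are regular with values in $L^1(0,L;\mathcal W)$. The integrals are therefore regular. ∎

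These formulas also show that $\phi^+$ is jointly analytic in the point and the unknowns near $\{0\le y\le L\}$. The same is true of $\phi^-$ near $\{y=0\}$.

Let $\epsilon=0$. The difference $\phi^+-\phi^-$ has zero Cauchy data on $\Gamma$, and

$$(\Delta+\beta_+^2)(\phi^+-\phi^-)=(\beta^2-\beta_+^2)\phi^-$$

vanishes to second order there. Hence

$$
\phi^+-\phi^-=\big(y-Y^-(x)\big)^4\,\Theta,\tag{9}
$$

with $\Theta$ analytic. For the flat solution, $\Theta=(\beta^2-\beta_+^2)/24$ at $y=0$.

### 3.5 The wall

**Proposition 3.5.** *For $s$ small and $(\beta,\epsilon)$ close to $(\beta_*,0)$, the equation $\mathcal N=0$ has a unique small solution $(h,\tilde G,b)$. It is analytic in $s$ and continuous in $(s,\beta,\epsilon)$.*

*Proof.* Take $(\beta,\epsilon)=(\beta_*,0)$. At the origin we have $\phi^\pm=\phi_0^\pm$, so $\mathcal N=0$. We compute the differential of $\mathcal N$ there, in a direction $(h,G,s,b)$, and we write $G_1=s$.

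The variation of $H$ is $\sum_{k\ge1}G_ke^{ky}\cos kx$. By (9), the variations of $\phi^+$ and $\phi^-$ have the same Cauchy data on $\{y=0\}$. So the variation of $\phi^+$ is $\sum_{k\ge1}\psi_k(y)\cos kx$, where

$$
\psi_k''+(\beta_+^2-k^2)\psi_k=G_ke^{ky},\qquad\psi_k(0)=0,
$$

and

$$\psi_1'(0)=-\frac b{\beta^2},\qquad\psi_k'(0)=\frac{Q_kG_k}{\beta^2}\quad(k\ge2).$$

Since $(\phi_0^+)''(L)=-1$, the differential of $\mathcal N$ is

$$
i\sum_{k\ge1}k\,\psi_k(L)\sin kx+\sum_{k\ge1}\psi_k'(L)\cos kx-\sum_{k\ge0}h_ke^{kL}\cos kx.\tag{10}
$$

Let $\chi_k$ solve $\chi_k''+(\beta_+^2-k^2)\chi_k=0$ with $\chi_k(0)=0$ and $\chi_k'(0)=1$. For $k\ge1$ we have $\beta_+^2-k^2<(\pi/L)^2$, so $\chi_k>0$ on $(0,L]$. Put $I_k=\int_0^L\chi_k(L-y)e^{ky}\,dy$. Then

$$
\psi_1(L)=sI_1-\frac{b\,\chi_1(L)}{\beta^2},
$$

and, for $k\ge2$,

$$
\psi_k(L)=d_kG_k,\qquad d_k=I_k+\frac{Q_k\chi_k(L)}{\beta^2}>0.
$$

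For large $k$ we have $\chi_k(y)=\sinh(k'y)/k'$ with $k'=k+O(1/k)$, and $Q_k=O(1/k)$. Therefore $kd_k\sim\frac L2e^{kL}$.

Comparing the weights of $\mathcal B$ and $\mathcal W$, we see that for $s=0$ the odd part of (10) is an isomorphism from $(b,G)\in\mathbb R\times\mathcal B_2$ onto the odd part of $\mathcal W$. The last sum in (10) is an isomorphism from $\mathcal B_0$ onto the even part. The differential in $(h,\tilde G,b)$ is thus triangular and invertible, and the implicit function theorem applies. ∎

For these solutions the wall $f(L+i\mathbb R)$ is an analytic graph $\{y=Y^+(x)\}$, on which $\nabla\phi^+=0$. The functions $Y^\pm$ are even and depend continuously on $(s,\beta,\epsilon)$ in $C^1$.

## 4 On the third-order term

To satisfy (6), we need the ratio $b/s$ to vary along the branch. In this section $(\beta,\epsilon)=(\beta_*,0)$.

**Proposition 4.1.** *There are numbers $P_0<0<P_L$ such that*

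$$
Y^-=-P_0s\cos x+O(s^2),\qquad Y^+=L+P_Ls\cos x+O(s^2),\qquad b=b_1s+b_3s^3+O(s^5).
$$

*For every $\gamma>0$, the coefficient $b_3$ is non-zero for all but countably many $\beta_*\in(1,2)$.*

*Proof.* By uniqueness, changing $s$ into $-s$ amounts to changing $x$ into $x+\pi$. So $b$ is odd in $s$, and the terms of order $s^2$ contain only even harmonics.

*First order.* By (10), the term of order $s$ in $\phi^+$ is $\varphi_1(y)\cos x$, where

$$
\varphi_1''+(\beta_+^2-1)\varphi_1=e^y,\qquad\varphi_1(0)=\varphi_1(L)=0.\tag{11}
$$

Green's formula gives

$$
P_0:=\varphi_1'(0)=-\frac{I_1}{\chi_1(L)}<0,\qquad P_L:=\varphi_1'(L)=\frac1{\chi_1(L)}\int_0^L\chi_1(y)e^y\,dy>0.
$$

The expansions of $Y^\pm$ follow from $\partial_y\phi^+=0$ on the two curves.

*The critical values.* Let $\varphi_0$, $\varphi_2$ and $\varphi_3$ be the coefficients of $s^2$, $s^2\cos2x$ and $s^3\cos x$ in $\phi^+$. By (9), on $\{y=0\}$ we have

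$$
\phi^+-\phi^-=O(s^4),\qquad\partial_y(\phi^+-\phi^-)=\tfrac16(\beta^2-\beta_+^2)P_0^3s^3\cos^3x+O(s^4).\tag{12}
$$

The mean of $\phi^-$ in $x$ is $(c-\cos\beta y)/\beta^2$, so $\varphi_0'(0)=0$. Then $\varphi_0'$ is a multiple of $\sin\beta_+y$, and $\varphi_0'(L)=0$ as well.

Write $\phi^-=\phi_0^-+\psi$ near $y=0$, and $\phi^+=\phi_0^++\psi$ near $y=L$. At these two points the flat solution has zero first and third derivatives, and its second derivative $\iota$ equals $1$ and $-1$ respectively. The critical value of $\phi^\mp$ in the variable $y$ is therefore

$$
\text{const}+\psi-\tfrac\iota2\psi_y^2+\tfrac12\psi_y^2\psi_{yy}+O(s^4),
$$

with $\psi$ and its derivatives evaluated at $y=0$ or $y=L$. This value does not depend on $x$, since the full gradient vanishes on both curves. At first order, $\psi_{yy}=se^y\cos x$ at both points. Extracting the coefficients of $s^2\cos2x$ and $s^3\cos x$ gives

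$$
\begin{aligned}
\varphi_2(0)&=\tfrac14P_0^2,&\varphi_3(0)&=\tfrac12P_0\varphi_2'(0)-\tfrac38P_0^2,\\
\varphi_2(L)&=-\tfrac14P_L^2,\qquad&\varphi_3(L)&=-\tfrac12P_L\varphi_2'(L)-\tfrac38P_L^2e^L.
\end{aligned}\tag{13}
$$

*The equations for $\varphi_2$ and $\varphi_3$.* Let $A_2e^{2y}$ be the coefficient of $s^2\cos2x$ in $H$. The corresponding coefficient of $\phi^-$ is $A_2e^{2y}/\beta^2$ plus a multiple of $e^{(2-Q_2)y}$. With (12), we obtain

$$
\varphi_2''+(\beta_+^2-4)\varphi_2=A_2e^{2y},\qquad\varphi_2'(0)=(2-Q_2)\varphi_2(0)+\frac{Q_2A_2}{\beta^2}.\tag{14}
$$

Let $A_3e^y$ be the coefficient of $s^3\cos x$ in $H$. Since $m_1(0)=s$ and $m_1'(0)=b$, the corresponding coefficient of $\phi^-$ has value $A_3/\beta^2$ and derivative $(A_3-b_3)/\beta^2$ at $y=0$. With (12), we obtain

$$
\varphi_3''+(\beta_+^2-1)\varphi_3=\beta^2\varphi_3(0)e^y,\qquad
\varphi_3'(0)=\varphi_3(0)+\tfrac18(\beta^2-\beta_+^2)P_0^3-\frac{b_3}{\beta^2}.\tag{15}
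$$

Equations (11) and (13)–(15), with $\beta_+=\gamma\beta$ and $L=\pi/\beta_+$, make sense for every $\beta\in(0,2)$. They determine $\varphi_1$, then $A_2$, then $b_3$. The only denominators are $\beta^2$, $\chi_1(L)$ and $d_2$, which are positive. So $b_3$ extends to a real-analytic function of $\beta\in(0,2)$, and it suffices to show that it is non-zero for small $\beta$.

*The limit $\beta\to0$.* Here $L\to\infty$, and $\beta^2$ and $\beta_+^2$ are $O(L^{-2})$. For $k=1,2$, put $\omega=k-\sqrt{k^2-\beta_+^2}=O(L^{-2})$. The solutions of $\varphi''+(\beta_+^2-k^2)\varphi=Me^{ky}$ are

$$
\varphi=e^{ky}\Big(\alpha_0+\alpha_1\frac{1-e^{-\omega y}}\omega+\alpha_2e^{-(2k-\omega)y}\Big),\qquad M=\beta_+^2\alpha_0+(2k-\omega)\alpha_1.
$$

Note that $(1-e^{-\omega L})/\omega\sim L$.

For $\varphi_1$, the boundary conditions give $\alpha_2=-\alpha_0$ and $\alpha_0\sim-L\alpha_1$. Then $M=1$ gives $\alpha_1\to1/2$. Hence

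$$P_0\sim-L,\qquad P_L\sim\tfrac12e^L.$$

For $\varphi_2$, we use $Q_2/\beta^2=1/(4-Q_2)$ and $Q_2=O(L^{-2})$. The second relation in (14) gives $\alpha_2=O(L^{-2})(|\alpha_0|+|\alpha_1|)$. By (13), $\varphi_2(0)\sim L^2/4$ and $e^{-2L}\varphi_2(L)=O(1)$. So $\alpha_0\sim L^2/4$ and $\alpha_1\sim-L/4$, and hence

$$\varphi_2'(0)=O(L^2),\qquad\varphi_2'(L)\sim-\tfrac14Le^{2L}.$$

Now (13) yields $\varphi_3(0)=O(L^3)$ and $\varphi_3(L)\sim\frac1{16}Le^{3L}$. If $b_3$ were zero, (15) would give $\varphi_3'(0)=O(L^3)$, and then $\varphi_3(L)=O(L^3e^L)$ by variation of constants. This is impossible for large $L$. ∎

## 5 Lack of approximate controllability

We consider solutions of (1) with $u^\pm\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ and $p^\pm\in L^2(0,T;H^1)$. We use a weak notion of controllability, which asks nothing of the displacement.

**Definition 5.1.** System (1) is *approximately controllable at time $T$* if the velocities $u(T)$ reached from zero initial data are dense, for the $L^2$ norm, among the divergence-free fields of $H_0^1(\Omega)^2$.

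**Theorem 5.2.** *Let $\rho^\pm$, $\nu^\pm$ and $r_s$ be arbitrary positive numbers. There is $L>0$ with the following property. For every $\delta>0$ and every sufficiently large zero $j$ of $J_1$, there are an integer $N\in(j/2,j)$ and non-constant, even, $2\pi$-periodic analytic functions $Y^-<Y^+$ with*

$$\|Y^-\|_{C^1}+\|Y^+-L\|_{C^1}<\delta,$$

*such that the non-circular curves*

$$
\Gamma=\big\{r=r_se^{Y^-(N\theta)/N}\big\},\qquad\partial\Omega=\big\{r=r_se^{Y^+(N\theta)/N}\big\}
$$

*carry a hidden mode $(v,q)$. Its pressure is not constant, and $\lambda=\nu^-j^2/(\rho^-r_s^2)$.*

*For these curves, whatever the surface tension and the control, every solution of (1) satisfies*

$$
\int_\Omega\rho\,u(t)\cdot v=e^{-\lambda t}\int_\Omega\rho\,u(0)\cdot v.\tag{16}
$$

*In particular, (1) is neither approximately controllable nor null controllable at any time $T>0$.*

*Proof.* By Proposition 4.1, we can choose $\beta_*\in(1,2)$ such that $b_3\neq0$ and $\vartheta=\arccos(1/\beta_*)$ is an irrational multiple of $\pi$. Set $L=\pi/(\gamma\beta_*)$.

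At $(\beta,\epsilon)=(\beta_*,0)$, choose $0<s_1<s_2$ so small that the following hold.

- The ratio $b/s$ takes different values at $s_1$ and $s_2$.
- For $s\in[s_1,s_2]$, the functions $Y^\pm$ are non-constant and satisfy the stated inequalities.
- For $s\in[s_1,s_2]$, the coefficient of $e^z$ in $F$, which is $s+O(s^2)$, is non-zero.

These properties persist for $(\beta,\epsilon)$ near $(\beta_*,0)$. By the intermediate value theorem, there is then a fixed non-empty open interval $\mathcal I$ such that, for all these $(\beta,\epsilon)$, every number in $\mathcal I$ is a value of $b/s$ on $[s_1,s_2]$.

We now choose $N$. The ratios $\varrho_k=J_{k+1}(j)/J_k(j)$ are well defined on the projective line, and satisfy

$$\varrho_k=\frac{2k}j-\frac1{\varrho_{k-1}}.$$

The map $\varrho\mapsto2\cos\vartheta-1/\varrho$ is conjugate to an irrational rotation of that line, so all its orbits are dense. Fix a non-empty bounded open interval $\mathcal I'$ with $-\beta_*\overline{\mathcal I'}\subset\mathcal I$. By compactness, there is an integer $k_*$ such that every orbit enters $\mathcal I'$ within $k_*$ steps. This remains true if the coefficient $2\cos\vartheta$ is slightly perturbed at each step.

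For $j/\beta_*\le k\le j/\beta_*+k_*+1$, the coefficient $2k/j$ tends uniformly to $2\cos\vartheta$ as $j\to\infty$. So, for every large $j$, some integer $N$ in this range satisfies $\varrho_N\in\mathcal I'$. Put $\beta=j/N$ and $\epsilon=1/N$. As $j\to\infty$ we have $(\beta,\epsilon)\to(\beta_*,0)$. For large $j$, therefore, $j/2<N<j$ and $-\beta\varrho_N\in\mathcal I$. Choose $s\in[s_1,s_2]$ with $b/s=-\beta\varrho_N$. Both conditions in (6) now hold.

In the physical plane, (7) becomes

$$
w=\frac{J_0(jr/r_s)}{J_0(j)}+s\,\frac{J_N(jr/r_s)}{J_N(j)}\cos N\theta+\sum_{k\ge2}G_k\frac{J_{kN}(jr/r_s)}{J_{kN}(j)}\cos kN\theta.
$$

By Lemma 3.1, the $k$-th term of the series is bounded by $Ce^{k(y-L)+\beta_1|y|}$, with $\beta_1<2$. The series thus converges uniformly on the disc $\{y\le\min(1,L)/2\}$, whose interior contains $\overline{\Omega^-}$. Its sum solves the Helmholtz equation there, including at the origin.

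The function $F$ is a holomorphic function of $e^z=(re^{i\theta}/r_s)^N$, so it is holomorphic near $\overline\Omega$. Hence $\phi^-=(H-w)/\beta^2$ and $\phi^+$ solve (3), up to the constant factor in $F$. Proposition 2.1 provides the hidden mode. Each of the two curves is invariant under a non-trivial rotation about the origin and has non-constant radius, so neither is a circle.

Finally, multiply the first equation of (1) by $v$ and integrate by parts twice in $\Omega^\pm$. The boundary terms containing $\sigma(u,p)$ vanish, because $v=0$ on $\Gamma\cup\partial\Omega$. Those containing $\sigma(v,q)$ cancel, because $u^+=u^-$ and $[\sigma(v,q)]n=0$ on $\Gamma$, and $u^+=0$ on $\partial\Omega$. We obtain

$$\frac d{dt}\int_\Omega\rho\,u\cdot v=-\lambda\int_\Omega\rho\,u\cdot v,$$

which gives (16). So $v$ is orthogonal, for the weight $\rho$, to every velocity reached from zero, and the initial velocity $v$ cannot be steered to rest. ∎

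**Corollary 5.3.** *There are bounded simply connected planar domains with analytic boundary, other than discs, in which a Dirichlet eigenfunction of the Stokes operator vanishes identically on an interior analytic Jordan curve that is not a circle.*

*Proof.* Take $\rho^\pm=\nu^\pm=1$ in Theorem 5.2. The velocity and the stress of the hidden mode are continuous across $\Gamma$, so $-\Delta v+\nabla q=\lambda v$ holds in all of $\Omega$. ∎
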